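# The Price of Long Memory: Exact Minimax Regret for Learning Multivariate Kalman Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman filter of an unknown linear system can be learned online with polylogarithmic regret. The optimal regret, however, has remained unknown, and the standard guarantees require a filter that forgets quickly. We determine the minimax regret for systems with $N$ hidden states and $d\ge2$ outputs, for all stability margins at once. If the system has memory $\tau\le n$ and its filter has memory $\sigma\le n$, the minimax log-loss regret over $n$ steps is
$$Nd\log n+\tfrac{(d-1)N^2-N}{2}\log(\tau\sigma)+N^2\log\min\{\tau,\sigma\}+O(\log\log n).$$
The squared-loss regret is twice this expression. When both the system and the filter may be marginally stable, the coefficient of $\log n$ is $dN^2+(d-1)N$, more than $N$ times the value given by counting parameters.

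## 1 Introduction

Linear state-space models are a basic tool for forecasting in engineering and economics, and the Kalman filter is their optimal predictor. When the model is unknown, a forecaster must learn from the trajectory it is predicting. Its excess loss over the Kalman filter is its *regret*. Tsiamis and Pappas (2020) and Ghai et al. (2020) showed that polylogarithmic regret is achievable even for marginally stable systems, and Qian and Zheng (2025) improved the bound to $O(\log^3 n)$.

These results come without matching lower bounds, and they deteriorate polynomially in the memory of the filter. Ghai et al. leave marginally stable filters as an open problem. Tsiamis and Pappas ask whether their exponential dependence on the size of Jordan blocks can be avoided, or whether chains of integrators are inherently harder to learn.

A system with $N$ states and $d$ outputs has $2Nd$ free parameters, so one might expect log-loss regret $Nd\log n$. A small example suggests otherwise. Let $v,w\in\mathbb R^2$ be orthonormal, let $e_t$ be white noise, and set
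$$y_t=e_t+g\,v\sum_{s<t}\langle w,e_s\rangle .$$
Here $N=1$, and the best forecast is $g\,v\sum_{s<t}\langle w,y_s\rangle$. An error $\eta$ in the gain $g$ costs about $\eta^2n^2$ in total. If $v$ and $w$ are rotated by a small angle $\eta$, the forecaster starts to sum a random walk, which costs about $\eta^2n^4$. This family therefore has about $n^3$ distinguishable members, although four regular parameters would give only $n^2$. We ask:

> *How much regret is unavoidable in learning a Kalman filter, and how does it depend on the memory of the system and of the filter?*

**Connection to Universal Coding.** Log-loss regret is the redundancy of a code. For regular models it is $\frac12\log n$ per parameter (Rissanen, 1986; Clarke and Barron, 1990). That formula is not uniform near the boundary of the stability region, and the boundary determines the answer here.

**Our Contributions.**

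a. We determine the minimax regret up to $O(\log\log n)$ for every $N\ge1$ and $d\ge2$, under log loss and squared loss, uniformly in both stability margins (Theorem 1).

b. The result covers marginally stable filters with arbitrary complex eigenvalues and Jordan blocks. It needs no observability or controllability condition.

c. We identify a cost, $N^2\log\min\{\tau,\sigma\}$, that arises only when the system and its filter both have long memory.

d. We compute the metric entropy of state-space models at the scale relevant for prediction (Proposition 1).

## 2 Online Learning of the Kalman Filter

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\rho(\cdot)$ for the spectral radius. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$, and the generic constant $c>0$, depend only on $N$, $d$ and the bound $B$ below. They never depend on the stability margins.

**State-Space Models.** Observations $y_t\in\mathbb R^d$ are generated in innovations form,
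$$x_{t+1}=Ax_t+Ke_t,\qquad y_t=Cx_t+e_t,\qquad x_1=0\in\mathbb R^N,$$
with independent $e_t\sim\mathcal N(0,I_d)$. This is the standard description of a Gaussian linear system whose filter is in steady state, after whitening the innovations (Anderson and Moore, 1979). The Kalman forecast is $Cx_t$, where $x_{t+1}=Fx_t+Ky_t$ and $F=A-KC$ is the closed-loop matrix.

The law $\mathbb P_H^n$ of $y_1,\dots,y_n$ depends only on the transfer function
$$H(z)=I+zC(I-zA)^{-1}K,\qquad H(z)^{-1}=I-zC(I-zF)^{-1}K .$$
We write $m_t(H)$ for the forecast that the filter of $H$ makes from $y_1,\dots,y_{t-1}$.

**Definition 2.1 (Systems with given memory).** Fix $B\ge4^N$. For $\tau,\sigma\in[2,\infty]$, the class $\mathcal S=\mathcal S(\tau,\sigma)$ consists of the transfer functions of all real triples $(A,K,C)$ with
$$\rho(A)\le1-1/\tau,\qquad \rho(F)\le1-1/\sigma,\qquad \|CA^kK\|\le B\quad(0\le k<N).$$

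**Definition 2.2 (Minimax regret).** The minimax regrets under log loss and squared loss are
$$\mathrm{Reg}^{\log}_n=\inf_{\mathbb Q}\sup_{H\in\mathcal S}\mathrm{KL}(\mathbb P^n_H\,\|\,\mathbb Q),$$
$$\mathrm{Reg}^{\rm sq}_n=\inf_{\hat y}\sup_{H\in\mathcal S}\mathbb E_H\sum_{t=1}^n\big(\|y_t-\hat y_t\|^2-\|y_t-m_t(H)\|^2\big).$$
Here $\mathbb Q$ is any distribution on trajectories, and $\hat y_t$ is any function of $y_1,\dots,y_{t-1}$. The last expectation equals $\mathbb E_H\sum_t\|\hat y_t-m_t(H)\|^2$.

**Definition 2.3 (Prediction distance).** For a matrix power series $E=\sum_{k\ge1}E_kz^k$, let $|E|_n^2=n\sum_{k\le n}\|E_k\|^2$. Set $\delta_n(H,G)=|G^{-1}H-I|_n$.

## 3 Minimax Regret for Multivariate Systems

We first relate $\delta_n$ to statistical distinguishability, then count distinguishable systems, and then state the regret. All proofs are in the supplement. Let $\mathrm{Aff}_t(H,G)=\int\sqrt{d\mathbb P_H^t\,d\mathbb P_G^t}$ be the Hellinger affinity.

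**Lemma 1 (Prediction distance controls distinguishability).** *For any systems $H,G$, we have $\mathrm{KL}(\mathbb P_H^n\|\mathbb P_G^n)\le\frac12\delta_n(H,G)^2$. If $\delta_m(H,G)\ge1$, then $\mathrm{Aff}_t(H,G)\le e^{-c\lfloor t/(2m)\rfloor}$ for all $t$.*

Put $\tau_n=\min\{\tau,n\}$, $\sigma_n=\min\{\sigma,n\}$ and
$$L_n=Nd\log n+\beta\log(\tau_n\sigma_n)+N^2\log\min\{\tau_n,\sigma_n\},\qquad \beta=\frac{(d-1)N^2-N}{2}.$$

**Proposition 1 (Entropy of state-space models).** *Let $d\ge2$ and let $n$ be sufficiently large.*

*(i) There is a set $\mathcal G\subset\mathcal S$ with $\log|\mathcal G|\le L_n+O(\log\log n)$ such that every $H\in\mathcal S$ has $\delta_n(H,G)\le\frac14$ for some $G\in\mathcal G$.*

*(ii) There is a set $\mathcal H\subset\mathcal S$ with $\log|\mathcal H|=L_n+O(\log\log n)$ in which any two members satisfy $\delta_n>1$ in at least one order.*

**Theorem 1 (Exact minimax regret).** *Let $N\ge1$ and $d\ge2$. Uniformly over $\tau,\sigma\in[2,\infty]$ and $n\ge3$,*
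$$\mathrm{Reg}^{\log}_n=L_n+O(\log\log n),\qquad \mathrm{Reg}^{\rm sq}_n=2L_n+O(\log\log n).$$

**Corollary 1 (Three regimes).** *For fixed $\tau$ and $\sigma$, the ratio $\mathrm{Reg}^{\rm sq}_n/\log n$ has the following limit.*

| Margins | Limit |
|---|---|
| $\tau,\sigma<\infty$ | $2Nd$ |
| exactly one of $\tau,\sigma$ is infinite | $(d-1)N^2+(2d-1)N$ |
| $\tau=\sigma=\infty$ | $2dN^2+2(d-1)N$ |

**Memory costs only logarithmically.** At any horizon, each of $\tau$ and $\sigma$ enters through its logarithm. The polynomial dependence on $\sigma$ in analyses of least squares is therefore not inherent in the problem. The dependence cannot be removed altogether.

**Integrator chains are harder, by a polynomial factor.** For $\tau=\sigma=\infty$, our hard systems lie near the model in which one output is white noise and another is its $N$-fold running sum plus noise. They raise the leading constant from order $dN$ to order $dN^2$, and no family raises it further. This answers the question of Tsiamis and Pappas at leading order.

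**The two memories interact.** The eigenvalues of $A$ give the poles of $H$, and those of $F$ give its zeros. With one output, a pole and a zero at the same point cancel. With several outputs they can act in different directions. The error filter $G^{-1}H$ can then have a pole of order $2N$, which produces the last term of $L_n$.

**Counting the systems.** The likelihood is nonlinear in $(A,K,C)$, and balls for $\delta_n$ are thin and curved. For the upper bound, we move within a ball in two linear steps, first changing the zeros and then the poles. The Jacobian of this parametrization is the resultant of the pole and zero polynomials. The count then becomes an integral over two sets of eigenvalues, which we bound by pairing poles with zeros in hyperbolic distance. For the lower bound, the $2\times2$ minors of $H$ and $H^{-1}$ give $2Nd$ coordinates that confine each ball to an explicit box.

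## 4 Related Work

**Learning the Kalman Filter.** Kozdoba et al. (2019) approximate the filter by an autoregression. The closest results to ours are those of Tsiamis and Pappas (2020), Ghai et al. (2020) and Qian and Zheng (2025). They analyze efficient least-squares methods, with high probability and unknown noise covariances, and assume a strictly stable filter. Rashidinejad et al. (2020) allow long filter memory when the closed-loop eigenvalues are real, building on spectral filtering (Hazan et al., 2017). Pai and Zheng (2026) obtain logarithmic regret against Luenberger predictors under nonstochastic disturbances. To our knowledge, none of these works identifies the minimax regret.

**Prediction with Unit Roots.** Wei (1987) showed that repeated unit roots inflate the cumulative error of least squares in scalar autoregressions. Ploberger and Phillips (2003) extended Rissanen's bound to nonstationary models and observed that trending regressors cost more than stationary ones. We study the worst case over all systems of a given order, where the trending directions are hidden and unknown.

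**Entropy and Eigenvalue Methods.** The passage from entropy to redundancy follows Haussler and Opper (1997) and Yang and Barron (1999). We use the Schur-polynomial formula for powers of a companion matrix (Vankadara et al., 2021) and the eigenvalue density of real Gaussian matrices (Lehmann and Sommers, 1991; Edelman, 1997). Greedy pairing of opposite charges is a known device for Coulomb integrals; see Lacoin et al. (2015).

## 5 Discussion and Conclusion

The regret of learning a multivariate Kalman filter consists of a parameter count, a cost for each of the two memories, and a cost for their interaction. Theorem 1 gives every coefficient exactly.

Several questions remain. Our forecasters average over $n^{O(dN^2)}$ models, and we do not know whether efficient methods attain the same constants. We have not tracked how the remainder depends on $N$, $d$ and $B$. The lower bound uses arbitrary gains $K$, which amounts to allowing correlated process and observation noise. For independent noises the upper bound still applies but may not be tight. Finally, we treat an unknown innovation covariance only under log loss (Appendix C).

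# Supplementary Material

## A Background

We use the following known facts.

**(F1)** The $(1,l)$ entry of the $j$th power of a companion matrix equals, up to sign, the Schur polynomial of hook shape $(j,1^{l-1})$ in its eigenvalues (Vankadara et al., 2021, Lemma 2). Repeated eigenvalues are covered by continuity.

**(F2)** Let $f=P/\prod_{i\le N}(1-\lambda_iz)=\sum_kf_kz^k$, with $\deg P<N$ and $|\lambda_i|\le\rho<1$. Then
$$\sup_{|z|\le1}|f(z)|^2\le\frac{2N}{1-\rho}\sum_k|f_k|^2 .$$
This is Cauchy–Schwarz in the orthonormal Takenaka–Malmquist basis $\frac{\sqrt{1-|\lambda_j|^2}}{1-\lambda_jz}\prod_{i<j}\frac{z-\bar\lambda_i}{1-\lambda_iz}$.

**(F3)** Describe the spectrum of a real matrix by its real eigenvalues and those in the upper half-plane. Let $d\lambda$ be Lebesgue measure in these coordinates, summed over the number of real eigenvalues. For a matrix with independent standard Gaussian entries, the spectrum has density $\Delta(\lambda)=\prod_{i<j}|\lambda_i-\lambda_j|$ times a locally bounded function (Lehmann and Sommers, 1991; Edelman, 1997).

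**(F4)** The function $\varrho(\lambda,\mu)=|\lambda-\mu|/|1-\lambda\bar\mu|$ is a metric on the open unit disc.

We also note that $|\cdot|_n$ is submultiplicative on series without constant term. By Young's inequality and Cauchy–Schwarz,
$$|XY|_n\le|X|_n\sum_{k\le n}\|Y_k\|\le|X|_n|Y|_n. \tag{1}$$

## B Proofs of Main Results

**Lemma 2 (Extrapolating a recurrence).** *Let $X_k=UJ^{k-1}V$, where $J$ is $p\times p$, $p\le2N$, and $\rho(J)\le\rho$ for some $\rho\in[\frac12,1]$. Then*

*(a) $\|X_k\|\lesssim k^{p-1}\rho^k\max_{i\le p}\|X_i\|$;*

*(b) $\sum_{k\le t}\|X_k\|^2\lesssim(t/m)^{2p-1}\sum_{k\le m}\|X_k\|^2$ for $t\ge m\ge p$.*

*Proof.* Cayley–Hamilton gives $J^j=\sum_{i<p}c_{ji}J^i$. For $j\ge p$, (F1) identifies $\pm c_{ji}$ with the Schur polynomial of shape $(j-p+1,1^{p-1-i})$. This is a sum of $O(j^{p-1})$ monomials of degree $j-i$. Thus $|c_{ji}|\lesssim(j+1)^{p-1}\rho^j$, which proves (a).

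For (b), apply the same identity to $J^s$ with $s=\lfloor m/p\rfloor$. It gives $\|X_{l+js}\|^2\lesssim(j+1)^{2p-2}\sum_{i<p}\|X_{l+is}\|^2$. Sum over $1\le l\le s$ and $0\le j\le t/s$. ∎

For $H,G\in\mathcal S$, the coefficients of $E=G^{-1}H-I$ have this form with $p=2N$. The matrix $J$ is block triangular, with diagonal blocks $A_H$ and $F_G$. Part (a) bounds the first $2N$ coefficients of $H$ and $G$, hence those of $E$. Applying it again gives
$$\|E_k\|\lesssim k^{2N}\rho^k,\qquad \rho=\max\{\tfrac12,\rho(A_H),\rho(F_G)\}. \tag{2}$$
Taking $G=I$ shows that both regrets are bounded when $n$ is bounded. We therefore assume from now on that $n$ exceeds a sufficiently large constant.

### B.1 Proof of Lemma 1

Under $\mathbb P_H$, the residuals of the filter of $G$ are $G^{-1}He$. Hence
$$m_t(H)-m_t(G)=\sum_{1\le k<t}E_ke_{t-k},\qquad \mathrm{KL}(\mathbb P^n_H\|\mathbb P^n_G)=\tfrac12\sum_{k<n}(n-k)\|E_k\|^2. \tag{3}$$
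This proves the first claim. It also shows that $\delta_m(H,G)\ge1$ implies $\mathrm{KL}(\mathbb P_H^{2m}\|\mathbb P_G^{2m})\ge\frac12$.

Let $s_i^2$ be the generalized eigenvalues of the two covariance matrices at horizon $2m$. Then
$$\mathrm{KL}=\tfrac12\sum_i(s_i^2-1-2\log s_i),\qquad -\log\mathrm{Aff}_{2m}=\tfrac12\sum_i\log\frac{s_i+1/s_i}{2}.$$
All summands are nonnegative. If some $s_i\notin[\frac12,2]$, then $-\log\mathrm{Aff}_{2m}\ge\frac12\log\frac54$. Otherwise corresponding summands are comparable. In both cases $\mathrm{Aff}_{2m}\le e^{-c}$.

Given any past, the next $2m$ observations are Gaussian under each model, with the same covariance as the first $2m$. A difference in means only lowers the affinity. Integrating block by block, starting from the last, proves the second claim. ∎

### B.2 Proof of Proposition 1(i)

Assume $\tau,\sigma\le n$ until the end of this subsection. We construct a measure that gives substantial mass to every ball, and then bound its total mass.

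**A compact set of realizations.** Let $\mathcal K$ be the set of triples $\theta=(A,K,C)$ with
$$\tfrac14A^\top A+C^\top C=I,\qquad\rho(A)\le1,\qquad\|CA^kK\|\le B\quad(0\le k<N).$$
These satisfy $\sum_k4^{-k}(CA^k)^\top CA^k=I$. So $(C,A)$ is observable, and $\|K\|^2=\sum_k4^{-k}\|CA^kK\|^2\lesssim1$ by Lemma 2. Thus $\mathcal K$ is compact.

Every $H\in\mathcal S$ has a realization in $\mathcal K$ with the margins of Definition 2.1. To obtain it, first factor out the unobservable subspace, which is invariant under $A$ and $F$. Then restore dimension $N$ by appending diagonal modes with distinct new eigenvalues in $(-\frac12,\frac12)$, zero rows in $K$ and nonzero columns in $C$. Finally, change basis so that the observability Gramian of $(C,A/2)$ is $I$.

Fix a compact neighbourhood $\mathcal K'$ of $\mathcal K$ consisting of observable triples, and let
$$\Omega=\{\theta\in\mathcal K':\rho(A)\le1-\tfrac1{3\tau},\ \rho(F)\le1-\tfrac1{3\sigma}\}.$$
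Write $\lambda_i$ for the eigenvalues of $A$ and $\mu_j$ for those of $F$. Define
$$\chi_A(z)=\det(I-zA),\qquad D(A)=\prod_{i,j}|1-\lambda_i\lambda_j|^{-1},\qquad r(\theta)=\prod_{i,j}(\lambda_i-\mu_j).$$
The resultant $r=\det(A\otimes I-I\otimes F)$ is a polynomial in $\theta$.

**Moves.** Let $\epsilon=(\log n)^{-3}$. For $\theta\in\Omega$, let $\mathcal E(\theta)$ be the set of $(U,V)\in\mathbb R^{N\times d}\times\mathbb R^{d\times N}$ with
$$\sum_{k\ge0}\|F^kU\|^2\le\epsilon^2/n,\qquad\sum_{k\ge0}\|VA^k\|^2\le\epsilon^2/n .$$
A *move* picks $(U,V)\in\mathcal E(\theta)$ and replaces $\theta$ by
$$\theta[U,V]=(A',K',C')=\big(A+(K+U)V,\;K+U,\;C+V\big).$$
The new closed-loop matrix is $F'=F-UC$.

**Lemma 3 (Moves are small).** *Let $\theta\in\mathcal K$ have the margins of Definition 2.1. Every $\theta'$ reached from $\theta$ in at most $\log^2n$ moves lies in $\Omega$ and satisfies*
$$\|\theta'-\theta\|+\delta_n(H_{\theta'},H_\theta)\lesssim1/\log n,\qquad D(A')\asymp D(A),\qquad D(F')\asymp D(F).$$

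*Proof.* Consider one move from a point of $\Omega$, and put
$$X=zC(I-zF)^{-1}U,\qquad Y=zV(I-zA)^{-1}K'.$$
Let $H_1$ be the transfer function of $(A,K',C)$. Direct multiplication gives
$$H^{-1}C(I-zA)^{-1}=C(I-zF)^{-1},\qquad(I-zF')^{-1}K'H_1=(I-zA)^{-1}K'.$$
So $H^{-1}H_1=I+X$ and $H'^{-1}H_1=I-Y$. Together with Sylvester's determinant identity, this yields
$$H'=H(I+X)(I-Y)^{-1},\qquad\chi_{F'}=\chi_F\det(I+X),\qquad\chi_{A'}=\chi_A\det(I-Y).$$
We have $|X|_n,|Y|_n\lesssim\epsilon$. By (F2) and $\tau,\sigma\le n$, also $\|X(z)\|,\|Y(z)\|\lesssim\epsilon$ for $|z|\le1$.

Now induct along the chain, assuming that all points before $\theta'$ lie in $\Omega$. The first estimate follows from (1), and it places $\theta'$ in $\mathcal K'$. We also get
$$|\chi_{A'}-\chi_A|\le\eta|\chi_A|\quad\text{on }|z|\le1,\qquad\eta\lesssim1/\log n. \tag{4}$$
Since $|z-\bar\lambda_i|=|1-\lambda_iz|$ on the unit circle, the maximum principle gives $|\chi_{A'}-\chi_A|\le\eta\prod_i|z-\bar\lambda_i|$ for $|z|\ge1$. For $1\le|z|\le1+\frac1{2\tau}$ we have $|1-\lambda_iz|\ge\frac12(1-|\lambda_i|)$, and therefore
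$$|z-\bar\lambda_i|^2=|1-\lambda_iz|^2+(|z|^2-1)(1-|\lambda_i|^2)\le16|1-\lambda_iz|^2 .$$
As $4^N\eta<1$, the polynomial $\chi_{A'}$ has no zero in $|z|\le1+\frac1{2\tau}$. Thus $\rho(A')\le1-\frac1{3\tau}$. Using (4) twice,
$$D(A')^{-1}=\prod_i|\chi_{A'}(\lambda_i')|\asymp\prod_i|\chi_A(\lambda_i')|=\prod_j|\chi_{A'}(\lambda_j)|\asymp D(A)^{-1}.$$
The same arguments apply to $F'$. So $\theta'\in\Omega$, which completes the induction. ∎

For a sufficiently large constant $c_0$, define
$$d\nu(\theta)=\frac{(D(A)D(F))^{d/2}}{|r(\theta)|}\,\mathbf 1\{\theta\in\Omega,\ |r(\theta)|\ge n^{-c_0}\}\,d\theta .$$

**Lemma 4 (Mass of a ball).** *For every $H\in\mathcal S$, $\ \nu\{\theta:\delta_n(H_\theta,H)\le\frac1{100}\}\gtrsim(\epsilon^2/n)^{Nd}$.*

*Proof.* **Volume of the moves.** Let $\Gamma(s)=\sum_ks^kA^k(A^k)^\top$. If $A=T\,\mathrm{diag}(\lambda)\,T^{-1}$, then
$$\Gamma(s)=T\left[\frac{(T^{-1}T^{-\top})_{ij}}{1-s\lambda_i\lambda_j}\right]_{ij}T^\top .$$
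So $\det\Gamma(s)\prod_{i,j}(1-s\lambda_i\lambda_j)$ is a polynomial in $s$ of degree at most $N^2$. Since $\|A\|\lesssim1$, it is $O(1)$ on a disc $|s|\le c$, and hence also at $s=1$. Thus $\det\Gamma(1)\lesssim D(A)$. By continuity this holds without diagonalizability, and it holds for $F^\top$ as well. As $\mathcal E(\theta)$ is a product of two ellipsoids,
$$\mathrm{vol}\,\mathcal E(\theta)\gtrsim(\epsilon^2/n)^{Nd}(D(A)D(F))^{-d/2}\qquad(\theta\in\Omega). \tag{5}$$

**A point where the resultant is nearly constant.** Start from a realization $\theta_0\in\mathcal K$ of $H$ as above. By observability and pole placement, the polynomial $U\mapsto r(\theta_0[U,0])$ is not zero. By compactness of $\mathcal K$, it has a coefficient of modulus at least $c$. By Lemma 2(a), $\mathcal E(\theta_0)$ contains a ball of radius $n^{-O(1)}$ about the origin. Hence one move reaches $|r|\ge2n^{-c_0}$.

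Keep moving as long as some move more than doubles $|r|$. Since $|r|\le2^{N^2}$ on $\Omega$, this stops after $O(\log n)$ moves, at a triple that we call $\theta=(A,K,C)$. Then $|r(\theta[U,V])|\le2|r(\theta)|$ on $\mathcal E(\theta)$. Apply Markov's inequality for polynomials on each line through the origin. It gives a constant $c$ with
$$\tfrac12|r(\theta)|\le|r(\theta[U,V])|\le2|r(\theta)|\qquad\text{on }c\,\mathcal E(\theta). \tag{6}$$

**Change of variables.** For $(U,V)\in c\,\mathcal E(\theta)$ and $S$ in a small fixed ball about $I_N$, let
$$\Psi(U,V,S)=(SA'S^{-1},SK',C'S^{-1}),\qquad(A',K',C')=\theta[U,V].$$
Conjugation preserves spectra and transfer functions. By Lemma 3 and (6), every point of the image lies in $\Omega$, has $|r|\ge n^{-c_0}$, and belongs to the ball in the statement.

Write $dS=SZ$. Up to linear maps with determinants $\asymp1$, the differential of $\Psi$ is
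$$(dU,dV,Z)\mapsto(dU\,V+K'dV+ZA'-A'Z,\;\;dU+ZK',\;\;dV-C'Z).$$
Eliminating $dU$ and $dV$ leaves the Schur complement $Z\mapsto ZA-F'Z$. Its determinant is $r(\theta[U,0])$. By (6), the Jacobian of $\Psi$ is therefore $\asymp|r(\theta)|$.

The map $\Psi$ is also injective. An image point $(A'',K'',C'')$ satisfies $SA-F''S=K''C$. This equation determines $S$, because $A$ and $F''$ have disjoint spectra. Then $S$ determines $U$ and $V$.

On the image, the density of $\nu$ is $\asymp(D(A)D(F))^{d/2}/|r(\theta)|$. Multiplying by the Jacobian and by (5) proves the lemma. ∎

**Lemma 5 (Total mass).** $\nu(\Omega)\le(\log n)^{O(1)}(\tau\sigma)^\beta\min\{\tau,\sigma\}^{N^2}$.

*Proof.* **Reduction to eigenvalues.** The map $(\theta,S)\mapsto(A,SFS^{-1})$ is a submersion at every point of $\mathcal K'\times\{I\}$. To see this, fix $A$ and vary the second component by $-dK\,C+ZF-FZ$. A matrix $W$ that annihilates all these variations under the trace pairing satisfies $CW=0$ and $FW=WF$. Then $CF^kW=0$ for all $k$, so $W=0$ by observability.

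Restrict $S$ to a small closed ball about $I$ and cover the domain by finitely many submersion charts. The image of Lebesgue measure then has bounded density and bounded support. It is thus dominated by a constant times the law of two independent Gaussian matrices. The density of $\nu$ on $\mathcal K'$ depends only on the two spectra, so (F3) gives
$$\nu(\Omega)\lesssim\int(D(\lambda)D(\mu))^{d/2}\,\frac{\Delta(\lambda)\Delta(\mu)}{\prod_{i,j}|\lambda_i-\mu_j|}\,d\lambda\,d\mu . \tag{7}$$
The integral is over $|\lambda_i|\le1-\frac1{3\tau}$, $|\mu_j|\le1-\frac1{3\sigma}$ and $\varrho(\lambda_i,\mu_j)\ge n^{-O(1)}$. The last restriction follows from $|r|\ge n^{-c_0}$.

**Pairing poles with zeros.** Suppose $(\lambda_1,\mu_1)$ minimizes $\varrho(\lambda_i,\mu_j)$. By (F4), $\varrho(\lambda_1,\lambda_j)\le2\varrho(\lambda_j,\mu_1)$ and $\varrho(\mu_1,\mu_j)\le2\varrho(\lambda_1,\mu_j)$ for $j>1$. Removing this pair and repeating gives
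$$\frac{\prod_{i<j}\varrho(\lambda_i,\lambda_j)\varrho(\mu_i,\mu_j)}{\prod_{i,j}\varrho(\lambda_i,\mu_j)}\lesssim\Pi:=\sum_{\pi}\prod_j\varrho(\lambda_{\pi(j)},\mu_j)^{-1},$$
where $\pi$ ranges over permutations. Let $\tilde\Delta(\lambda)=\prod_{i<j}|1-\lambda_i\bar\lambda_j|$. Since $|1-\lambda_i\bar\mu_j|\ge1/(3\min\{\tau,\sigma\})$, the fraction in (7) is
$$\lesssim\min\{\tau,\sigma\}^{N^2}\,\tilde\Delta(\lambda)\,\tilde\Delta(\mu)\,\Pi .$$

**Integration.** The spectra are closed under conjugation, so
$$D(\lambda)^{d/2}\tilde\Delta(\lambda)=D(\lambda)^{(d-2)/2}\prod_{i\le j}|1-\lambda_i\bar\lambda_j|^{-1}.$$
Keep $N$ factors of the last product: $(1-\lambda^2)^{-1}$ for each real eigenvalue, and $(1-|\lambda|^2)^{-1}|1-\lambda^2|^{-1}$ for each conjugate pair. Bound the other $N(N-1)/2$ factors by $3\tau$, and $D(\lambda)$ by $(3\tau)^{N^2}$. Since $d\ge2$, these bounds contribute $(3\tau)^\beta$. Treat $\mu$ in the same way.

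The retained factors define a measure $\omega_1$ on the real line and a measure $\omega_2$ on the plane, both restricted to modulus at most $1-\frac1{3n}$. Each has mass $O(\log^2n)$. It remains to integrate $\Pi$ against products of these measures.

If $\varrho(\zeta,\mu)\le s\le\frac14$, then $|\mu-\zeta|\le\frac83s(1-|\zeta|)$ and $1-|\mu|\ge\frac13(1-|\zeta|)$. The density of $\omega_k$ is at most $(1-|\mu|)^{-k}$, so $\omega_k\{\varrho(\zeta,\cdot)\le s\}\lesssim s^k$. Summing over dyadic $s$ gives, for every $\zeta$ in the disc and $k=1,2$,
$$\int_{\varrho(\zeta,\mu)\ge n^{-O(1)}}\varrho(\zeta,\mu)^{-k}\,d\omega_k(\mu)\lesssim\log^2n .$$
In each term of $\Pi$, a real $\mu$ carries one factor $\varrho(\zeta,\mu)^{-1}$. A conjugate pair carries
$$\varrho(\zeta,\mu)^{-1}\varrho(\zeta',\bar\mu)^{-1}\le\varrho(\zeta,\mu)^{-2}+\varrho(\bar\zeta',\mu)^{-2}.$$
Integrating first over $\mu$ and then over $\lambda$ therefore gives $(\log n)^{O(1)}$. ∎

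**Conclusion.** Now let $\tau,\sigma\in[2,\infty]$. Consider a subset of $\mathcal S$ in which any two members have $\delta_n>\frac14$ in some order. Replace each $H(z)$ by $H(\gamma z)$ with $\gamma=1-1/n$; this is realized by $(\gamma A,\gamma K,C)$. The new systems lie in $\mathcal S(\tau_n,\sigma_n)$. They are still $\frac1{16}$-separated, since $\gamma^n\ge\frac14$.

By (1), their balls in Lemma 4 are disjoint. Lemmas 4 and 5 bound their number by $e^{L_n}(\log n)^{O(1)}$. A largest such subset is the required cover $\mathcal G$. ∎

### B.3 Proof of Proposition 1(ii)

Use the variable $u=1/z-1$, and set $a(u)=\det((1+u)I-A)$ and $b(u)=\det((1+u)I-F)$. Then $\det H=b/a$. By the Schur complement formula, $a$ times any minor of $H$ is a polynomial in $u$. Hence $M=aH$ is a polynomial matrix whose $2\times2$ minors are divisible by $a$. Likewise, $W=bH^{-1}$ is a polynomial matrix whose $2\times2$ minors are divisible by $b$.

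**A family of systems.** Let $\xi=(a,f_2,\dots,f_d,g_1,\dots,g_d)\in\mathbb R^{2Nd}$. Here $a$ is monic of degree $N$, the other polynomials have degree below $N$, and we put $f_1=1$. Define
$$H_\xi=I+\frac1a\,\big[f_ig_j\bmod a\big]_{ij}.$$
This has a realization on the $N$-dimensional space $\mathbb R[u]/(a)$. The map $A$ is multiplication by $1+u$, the $j$th column of $K$ is $g_j$, and $(Cx)_i$ is the coefficient of $u^{N-1}$ in $f_ix\bmod a$. All entries are polynomial in $\xi$.

For monic $a,b$ of degree $N$ with all roots in $[-1,0]$, define the *base point* by $f_2=\dots=f_d=0$ and $g=(b-a,1,0,\dots,0)$. There,
$$H=\begin{pmatrix}b/a&1/a\\0&1\end{pmatrix}\oplus I_{d-2},\qquad H^{-1}=\begin{pmatrix}a/b&-1/b\\0&1\end{pmatrix}\oplus I_{d-2}.$$
The base points form a compact set. In the variable $z$, the coefficients of $b/a=\prod_j\big(1+\frac{(\lambda_j-\mu_j)z}{1-\lambda_jz}\big)$ are dominated by those of $(1-z)^{-N}$, and $1/a=z^N+O(z^{N+1})$. So $\|CA^kK\|\le\binom{2N-1}{N}+1<B$ for $k<N$. The bound by $B$ therefore holds in a fixed neighbourhood of the base points.

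**Local coordinates.** For two parameters $\xi,\xi'$, let $E=H_\xi^{-1}H_{\xi'}-I=WM'/(ba')-I$, where primes refer to $\xi'$. For $i\ne1$ and $j\ne2$, define
$$P=ba'E_{12},\qquad Q_i=a'(W_{12}E_{i2}-W_{i2}E_{12}),\qquad R_j=b(M'_{12}E_{1j}-M'_{1j}E_{12}).$$
These are polynomials in $u$, by the divisibility of the minors. Their degrees are below $2N$, because $E$ vanishes at $u=\infty$. Let $\Phi_\xi(\xi')\in\mathbb R^{2Nd}$ list all coefficients of $P$ and the lowest $N$ coefficients of each $Q_i$ and $R_j$. It is polynomial in $(\xi,\xi')$.

We claim that its derivative in $\xi'$ is invertible when $\xi=\xi'$ is a base point. There $E=0$, $W_{12}=-1$ and $M_{12}=1$. Take a direction in the kernel, and denote derivatives along it by dots.

1. From $\dot P=0$ we get $\dot E_{12}=0$. Since $\dot E_{i2}=\dot f_i/a$ for $i\ge2$, we have $\dot Q_i=-\dot f_i$. Thus $\dot f_i=0$.
2. It follows that $\dot E_{1j}=(a\dot g_j-g_j\dot a)/(ab)$. Then $\dot P=a\dot g_2-\dot a=0$ forces $\dot g_2=\dot a=0$, since $\deg\dot a<N$.
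3. Finally $\dot R_j=\dot g_j$, so all remaining $\dot g_j$ vanish.

This proves the claim. The map $\Theta:\xi\mapsto(a,b,f_2,\dots,f_d,g_2,\dots,g_d)$ also has invertible derivative at base points, because $b=a+g_1$ whenever $f_2=\dots=f_d=0$.

By compactness and the inverse function theorem, each base point is the centre of a ball $\mathcal B$, of a fixed radius, with two properties. For every $\xi\in\mathcal B$, the map $\Phi_\xi$ is injective on $\mathcal B$ with Jacobian $\asymp1$. Also, $\Theta(\mathcal B)$ contains a ball of fixed radius about the image of the centre.

**Total volume.** Let $h_1=1/\min\{\tau,n/\log^2n\}$ and $h_2=1/\min\{\sigma,n/\log^2n\}$. Take the base point with
$$a^0=\prod_{j=1}^N\Big(u+h_1\big(1+\tfrac j{N+1}\big)\Big),\qquad b^0=\prod_{j=1}^N\Big(u+h_2\big(1+\tfrac j{N+1}\big)\Big).$$
Let $\Xi$ be the set of $\xi\in\mathcal B$ whose coefficients satisfy $|a_l-a^0_l|\le ch_1^{N-l}$ and $|b_l-b_l^0|\le ch_2^{N-l}$ for $0\le l<N$. Rescaling $u$ shows that, for small $c$, the roots of $a$ lie in $[-2h_1,-h_1]$ and those of $b$ lie in $[-2h_2,-h_2]$. Thus $H_\xi\in\mathcal S$ on $\Xi$. The property of $\Theta$ gives
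$$\mathrm{vol}\,\Xi\gtrsim(h_1h_2)^{N(N+1)/2}. \tag{8}$$

**Volume of a ball.** Suppose $\xi,\xi'\in\Xi$ and $\delta_n(H_{\xi'},H_\xi)\le1$. Since $h_1,h_2\ge\log^2n/n$, (2) makes the tail beyond $n$ negligible, and $\sum_{k\ge1}\|E_k\|^2\le2/n$. By Parseval, $E$ has $L^2$ norm $O(n^{-1/2})$ on the unit circle.

For $0<h\le\frac12$, the coefficients of any polynomial $p(u)$ of degree below $2N$ satisfy
$$|p_l|\lesssim h^{-l-1/2}\Big(\int_{-h}^h|p(e^{\mathrm i\phi}-1)|^2\,d\phi\Big)^{1/2}.$$
This follows from equivalence of norms after rescaling, since the curves $s\mapsto(e^{\mathrm ihs}-1)/h$, $|s|\le1$, extend to a compact family over $h\in[0,\frac12]$.

On this arc, $|a'|\le(h+2h_1)^N$ and $|b|\le(h+2h_2)^N$, while $W$ and $M'$ are bounded. Let $h_-\le h_+$ be $h_1,h_2$ in increasing order. Taking $h=h_1,h_2,h_-,h_+$ in turn gives, for $0\le l<N$,
$$|(Q_i)_l|\lesssim n^{-1/2}h_1^{N-l-1/2},\qquad|(R_j)_l|\lesssim n^{-1/2}h_2^{N-l-1/2},$$
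$$|P_l|\lesssim n^{-1/2}h_+^Nh_-^{N-l-1/2},\qquad|P_{N+l}|\lesssim n^{-1/2}h_+^{N-l-1/2}.$$
So $\Phi_\xi(\xi')$ lies in a box. Since $\sum_{l<N}(N-l-\frac12)=N^2/2$, the property of $\Phi_\xi$ gives
$$\mathrm{vol}\{\xi'\in\Xi:\delta_n(H_{\xi'},H_\xi)\le1\}\lesssim n^{-Nd}(h_1h_2)^{dN^2/2}h_+^{N^2}. \tag{9}$$

Choose points of $\Xi$ one at a time, each outside the balls (9) of its predecessors. By (8), we can choose $\lceil c\,n^{Nd}(h_1h_2)^{-\beta}h_+^{-N^2}\rceil$ points. The logarithm of this number is $L_n+O(\log\log n)$. ∎

### B.4 Proof of Theorem 1

**Lower bounds.** Apply Proposition 1(ii) at horizon $m=\lfloor n/\log^2n\rfloor$. The resulting set has $\log|\mathcal H|=L_n+O(\log\log n)$. By Lemma 1, maximum likelihood identifies a member of $\mathcal H$ from $n$ observations with error probability at most $|\mathcal H|e^{-c\log^2n}\le1/n$. For $H$ uniform on $\mathcal H$, Fano's inequality gives
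$$\mathrm{Reg}_n^{\log}\ge I(H;y_1,\dots,y_n)\ge(1-1/n)\log|\mathcal H|-\log2\ge L_n-O(\log\log n).$$
A point forecaster defines a distribution $\mathbb Q$ with conditionals $\mathcal N(\hat y_t,I)$. Its log-loss regret is half its squared-loss regret. Hence $\mathrm{Reg}_n^{\rm sq}\ge2\,\mathrm{Reg}_n^{\log}$.

**Upper bound for log loss.** Let $\mathbb Q$ be the uniform mixture over the cover $\mathcal G$. Given $H\in\mathcal S$, choose $G^*\in\mathcal G$ with $\delta_n(H,G^*)\le\frac14$. Since $\mathbb Q\ge\mathbb P^n_{G^*}/|\mathcal G|$, Lemma 1 gives
$$\mathrm{KL}(\mathbb P_H^n\|\mathbb Q)\le\log|\mathcal G|+1\le L_n+O(\log\log n). \tag{10}$$

**Upper bound for squared loss.** Let $w_t(G)$ be the posterior weights of this mixture given $y_1,\dots,y_{t-1}$. Put
$$\zeta_t(G)=m_t(G)-m_t(H),\qquad v_t=\sum_Gw_t(G)\zeta_t(G),\qquad q_t=\sum_Gw_t(G)\|\zeta_t(G)\|^4 .$$
Thus $v_t$ is the error of the posterior-mean forecast, and $\|v_t\|\le q_t^{1/4}$. Let
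$$\kappa_t=\mathrm{KL}\Big(\mathcal N(0,I)\,\Big\|\,\sum_Gw_t(G)\,\mathcal N(\zeta_t(G),I)\Big).$$
By the chain rule, $\sum_t\mathbb E\kappa_t$ equals the left side of (10).

Apply the variational inequality $\mathrm{KL}(p\|p')\ge\mathbb E_p\log\psi-\log\mathbb E_{p'}\psi$ with the positive function $\psi(y)=1-\langle v_t,y\rangle+\frac12\langle v_t,y\rangle^2$. Since $\log(1-x+x^2/2)\ge-x-O(|x|^3)$ for all real $x$, the first term is at least $-O(\|v_t\|^3)$. Also $\mathbb E_{p'}\psi\le1-\frac12\|v_t\|^2+\frac12q_t$. Hence
$$\|v_t\|^2\le2\kappa_t+O(q_t^{3/4}+q_t). \tag{11}$$

We next show that
$$\mathbb Eq_t\le(\log n)^{O(1)}/t^2\qquad\text{for }\log^3n\le t\le n. \tag{12}$$
Let $m=\lfloor t/\log^2n\rfloor$ and split $\mathcal G$ into two parts.

*Case 1: $\delta_m(H,G)\le1$.* By (3) and Lemma 2(b), $\zeta_t(G)$ is a centred Gaussian vector with $\mathbb E\|\zeta_t(G)\|^2\le(\log n)^{O(1)}/t$. There are $n^{O(1)}$ such $G$. The Gaussian maximal inequality therefore bounds the expected maximum of $\|\zeta_t(G)\|^4$ over them by $(\log n)^{O(1)}/t^2$.

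*Case 2: $\delta_m(H,G)>1$.* Write $p_G$ for the density of $y_1,\dots,y_{t-1}$ under $G$. Then $w_t(G)\le\min\{1,p_G/p_{G^*}\}\le(p_G/p_{G^*})^{1/4}$. By Cauchy–Schwarz,
$$(\mathbb Ew_t(G))^2\le\mathrm{Aff}_{t-1}(H,G)\;\mathbb E(p_H/p_{G^*})^{1/2}.$$
Let $T$ be the block Toeplitz matrix of $(G^*)^{-1}H$ at horizon $t-1$, and let $x_i$ be the eigenvalues of $T^\top T-I$. The last expectation equals $\prod_i(1-x_i/2)^{-1/2}$. Since $T$ is unit lower triangular with $\|T-I\|\le\frac14$, we have $\sum_ix_i\le\frac1{16}$ and $\sum_ix_i^2<1$. So this product is $O(1)$.

Lemma 1 now gives $\mathbb Ew_t(G)\lesssim e^{-c\log^2n}$. By (2) and (3), $\mathbb E\|\zeta_t(G)\|^8\le n^{O(1)}$. Another application of Cauchy–Schwarz shows that all such $G$ together contribute at most $n^{-2}$ to $\mathbb Eq_t$. This proves (12).

Take $t_0=\lceil(\log n)^{c_1}\rceil$ with $c_1$ a large constant. By (12) and Jensen's inequality, the expected remainders in (11) sum to $O(1)$ over $t_0<t\le n$. Use a near-minimax forecaster for horizon $t_0$ during the first $t_0$ steps, and the posterior mean afterwards. By (10) and (11),
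$$\mathrm{Reg}^{\rm sq}_n\le\mathrm{Reg}^{\rm sq}_{t_0}+2L_n+O(\log\log n).$$
Since $t_0\le\sqrt n$ and $L_n\lesssim\log n$, induction on $n$ gives $\mathrm{Reg}^{\rm sq}_n\lesssim\log n$. In particular $\mathrm{Reg}^{\rm sq}_{t_0}\lesssim\log\log n$, which completes the proof. ∎

## C Unknown Innovation Covariance

**Corollary 2 (Log loss with unknown covariance).** *Suppose $e_t\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is unknown and $\frac12I\preceq\Sigma\preceq2I$. The minimax log-loss regret is then $L_n+\frac{d(d+1)}4\log n+O(\log\log n)$.*

*Proof.* The divergence in (3) becomes
$$n\,\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Sigma')\big)+\tfrac12\sum_{k<n}(n-k)\|\Sigma'^{-1/2}E_k\Sigma^{1/2}\|^2 .$$
The first term is $\asymp n\|\Sigma-\Sigma'\|^2$, and the second is comparable to (3).

For the upper bound, mix over the product of $\mathcal G$ with an $n^{-1/2}$-net of covariances. This net has $\asymp n^{d(d+1)/4}$ elements.

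For the lower bound, let $m=\lfloor n/\log^2n\rfloor$. Take the product of the set $\mathcal H$ at horizon $m$ with an $m^{-1/2}$-separated set of $\asymp m^{d(d+1)/4}$ covariances. Any two members have divergence at least $c$ at horizon $2m$ in some order. The proof of the affinity bound in Lemma 1 needs only this, so Fano's inequality applies as before. ∎
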